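# Outcome Weighted Selection of the True Treatment Interactions in the Aalen–Cox Model: A Weak Oracle Property at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

SUMMARY. Xu et al. (2015) proved a weak oracle property for regularized outcome weighted subgroup identification. Its target is the minimizer of a surrogate risk, whose zeros and signs can differ from those of the true interaction vector $\beta^\dagger$. We prove the property for $\beta^\dagger$ itself in their time-to-event model, where the hazard is $\lambda_0(y,X)\exp(-TX'\beta^\dagger)$. We assume known randomization probabilities, bounded covariates satisfying eigenvalue and third moment conditions, and bounded $\|\beta^\dagger\|_1$. The baseline and censoring hazards are bounded and $\nu$-smooth in time for some $\nu\ge0$, and the baseline is bounded away from zero. Their dependence on the covariates is otherwise arbitrary, and all covariates may be categorical. With $n$ patients and $p$ covariates, a polynomial-time estimator that weights the earliest events finds every zero of $\beta^\dagger$ with high probability and has sup-norm error of order $(n^{-1}\log p)^{(\nu+1)/(2\nu+3)}$. When $p$ is large and $2^p\ge4n^2$, this order is optimal both for estimation and as a signal threshold for selection. For binary outcomes with a known link and arbitrary main effects, uniformly consistent selection in high dimensions is possible exactly when the link is affine or exponential.

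KEY WORDS: Case-only analysis; Censored outcome; Minimax rate; Outcome weighted learning; Subgroup; Variable selection.

## 1. Introduction

A subgroup analysis should separate the covariates that modify a treatment effect from those that only predict the outcome. This is difficult when a trial records many covariates, because their main effects cannot then be modeled reliably. Outcome weighted learning (Zhao et al., 2012) avoids such modeling by turning treatment selection into weighted classification. Xu et al. (2015) observed that in many models the optimal rule is $\operatorname{sign}(x'\beta^\dagger)$ whatever the main effects are. Their two examples were a single index model and the Aalen–Cox model. They proposed a penalized logistic surrogate and proved a weak oracle property in the sense of Fan and Lv (2011): as $n^{-1}\log p\to0$, the estimator finds the zero components of its target and is consistent for the others.

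The target of that theorem is the surrogate minimizer $\tilde\beta$, which need not be proportional to $\beta^\dagger$. Liang et al. (2022) developed inference for a surrogate minimizer. They connect it to the optimal rule under a linearity condition on the design with restrictions on the main effect and contrast, or under a log-linear ratio of means. When the difference of means is linear, the interactions can be estimated despite misspecified main effects (Tian et al., 2014; Shi, Song, and Lu, 2016). The Aalen–Cox model has neither form in general. Methods based on the 0-1 loss or a smoothed version of it do target the best linear rule (Mukherjee, Banerjee, and Ritov, 2021; Feng, Ning, and Zhao, 2022). They learn the coefficients from continuous covariate variation near the decision boundary, which categorical covariates do not provide.

Within survival analysis, one route is to estimate the dependence of the baseline on the covariates (Dabrowska, 1997; Gao and Hastie, 2021; Ben Arie and Gorfine, 2025). This requires smoothness or other structure in that dependence. A second route, the closest to ours, uses the fact that randomization balances the risk sets at the start of follow-up, although not later (Aalen, Cook, and Røysland, 2015). Abbring and van den Berg (2005) used this fact to identify effects at duration zero. Case-only analysis (Vittinghoff and Bauer, 2006) and ratios of restricted time lost (Yadlowsky et al., 2021) approximate hazard ratios when events are rare. Short durations also govern the rates of Ishwaran (1996) and Horowitz (1999) for mixed proportional hazards models of fixed dimension.

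Here we establish the weak oracle property for $\beta^\dagger$ in the Aalen–Cox model without estimating the baseline and without assuming that events are rare. We also determine the optimal rate. Under the boundedness and moment conditions of Section 2, it is $(n^{-1}\log p)^{1/3}$ if the hazards have no smoothness at all, and the exponent tends to $1/2$ as their smoothness in time grows. No irrepresentable condition or bound on the number of interactions is required. To our knowledge, neither a selection guarantee nor a minimax rate was previously available for this model with an unstructured baseline and categorical covariates.

Section 2 gives the estimator and the main theorem, and Section 3 gives matching lower bounds. Section 4 treats the single index model with binary outcomes. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Identification of the Interacting Covariates

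### 2.1. Model and Conditions

We observe $n$ independent copies of $O=(X,T,Y\wedge C,D)$. Here $X\in\mathbb R^p$ may contain derived covariates, $T\in\{-1,1\}$ is the treatment, $Y$ is the event time, $C$ is the censoring time, and $D=I(Y\le C)$. The probabilities $\pi_t(x)=P(T=t\mid X=x)$ are known, and $C$ is independent of $Y$ given $(T,X)$. As in Example 2 of Xu et al. (2015), the hazard of $Y$ is

$$\lambda_0(y,X)\exp(-TX'\beta^\dagger).\tag{1}$$

With $\phi(v)=\log(1+e^{-v})$, their target is

$$\tilde\beta=\operatorname*{argmin}_\beta E\left\{\frac{Y\wedge C}{\pi_T(X)}\,\phi(TX'\beta)\right\}.$$

It can differ from $\beta^\dagger$ in both selection and treatment assignment.

EXAMPLE. Let $X=(1,Z)'$ with $Z$ uniform on $\{-1,0,1\}$, $C\equiv1$, and $\beta^\dagger=(0,\tfrac12\log2)'$. Let $\lambda_0=2\sqrt2$ if $Z=1$ and $\lambda_0=\sqrt2$ otherwise. At $Z=z$ the surrogate risk is minimized by the log ratio $f(z)$ of the means of $Y\wedge1$ in the two arms, and

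$$f(1)=\log\frac2{1+e^{-2}},\qquad f(0)=0,\qquad f(-1)=-\log\frac2{1+e^{-1}}.$$

The two score equations force the residuals $f(z)-\tilde\beta_1-\tilde\beta_2z$ at $z=\pm1$ to have the sign opposite to the residual at $z=0$. If $\tilde\beta_1\le0$, this gives $2\tilde\beta_1\ge f(1)+f(-1)>0$, a contradiction. Hence $\tilde\beta_1>0$ although $\beta_1^\dagger=0$. By continuity, $\tilde\beta_1$ stays positive when $\beta_1^\dagger$ is slightly negative. The rule $\operatorname{sign}(x'\tilde\beta)$ then gives the wrong treatment to every patient with $Z=0$.

For a function on $[0,1]$, let $\|f\|_{(0)}=\sup|f|$. For $\nu>0$ and $k=\lceil\nu\rceil-1$, let $\|f\|_{(\nu)}$ be the larger of $\max_{0\le i\le k}\sup|f^{(i)}|$ and the Hölder constant of $f^{(k)}$ with exponent $\nu-k$. Fix $K\ge4$ and $\nu\ge0$. We use three conditions.

**(C1)** $\pi_{\pm1}(X)\ge1/K$ and $\|X\|_\infty\le K$. For every unit vector $v$, $E(X'v)^2\ge1/K$ and $E|X'v|^3\le K$.

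**(C2)** $\beta^\dagger$ belongs to $\Theta=\{\beta:\|\beta\|_1\le K\}$.

**(C3)** For $y\in[0,1]$, $\lambda_0(y,x)\ge1/K$ and $P(C\ge y\mid T=t,X=x)=\exp\{-\int_0^y\lambda_C(z,t,x)\,dz\}$. For all $t$ and $x$, $\|\lambda_0(\cdot,x)\|_{(\nu)}\le K$ and $\|\lambda_C(\cdot,t,x)\|_{(\nu)}\le K$.

The covariate requirements in (C1) hold for orthonormal contrasts of independent factors together with all their pairwise products, provided the level probabilities are bounded away from zero. This follows from hypercontractivity (O'Donnell, 2014, Chapter 10). Condition (C2) keeps the hazard ratios bounded. Condition (C3) imposes no relation between the hazards at different values of $x$.

### 2.2. Weights from Early Events

Let $\kappa$ vanish outside $[0,1]$ and equal, on $[0,1]$, the polynomial of degree at most $\lceil\nu\rceil$ with

$$\int_0^1\kappa(z)\,dz=1,\qquad \int_0^1z^i\kappa(z)\,dz=0\quad(1\le i\le\lceil\nu\rceil).$$

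For a window length $\tau\in(0,1]$, define the weight and loss

$$W=\frac{D\,\kappa\{(Y\wedge C)/\tau\}}{\tau\,\pi_T(X)},\qquad \ell(O,v)=W\phi(-2Tv).\tag{2}$$

The minus sign appears because an early event is unfavorable. For $\nu=0$, (2) is a weighted case-only logistic loss for the patients who fail by time $\tau$. For $\nu>0$, some weights are negative. Write $\ell^{(i)}$ for the $i$th derivative of $\ell$ in $v$.

PROPOSITION 1. *Assume (1) and (C1)–(C3). There are constants $\tau_0>0$ and $A\ge1$, depending only on $K$ and $\nu$, such that for $\tau\le\tau_0$,*

$$\big|E\{\ell^{(1)}(O,X'\beta^\dagger)\mid X\}\big|\le A\tau^{\nu+1}.\tag{3}$$

*Moreover, there is a variable $V=V(O)$ such that, for all $|v|\le K^2$,*

$$\max_{1\le i\le3}|\ell^{(i)}(O,v)|\le V\le A/\tau,\qquad E(V\mid X)\le A,\qquad E\{\ell^{(2)}(O,v)\mid X\}\ge1/A.\tag{4}$$

A kernel estimate of either arm's hazard at zero can have bias of order $\tau^\nu$. The bound (3) gains a full power of $\tau$ because the error from smoothing $\lambda_0$ is shared by the two arms and cancels. This makes consistency possible at $\nu=0$.

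### 2.3. The Estimator and Its Oracle Property

The following procedure applies to any loss satisfying (4). Split the sample into three parts of size $N=\lfloor n/3\rfloor$, and put

$$\varepsilon=\Big(\frac{\log p}{N\tau}\Big)^{1/2},\qquad U=\frac1{\tau\varepsilon},\qquad \mu=\frac1{AK},\qquad \lambda_n=40AK^3\varepsilon.$$

Write $[z]=\max\{-U,\min(z,U)\}$, and let $e_j$ be the $j$th coordinate vector. Each step uses its own part of the sample, indexed by $i=1,\dots,N$.

*Step 1 (penalized fit).* Let $\hat g(\beta)=N^{-1}\sum_i\ell^{(1)}(O_i,X_i'\beta)X_i$. Find an approximate stationary point $\check\beta\in\Theta$ of $N^{-1}\sum_i\ell(O_i,X_i'\beta)+\lambda_n\|\beta\|_1$, meaning that

$$\hat g(\check\beta)'(\check\beta-\beta)+\lambda_n(\|\check\beta\|_1-\|\beta\|_1)\le\varepsilon^2\quad\text{for all }\beta\in\Theta.\tag{5}$$

*Step 2 (correction directions).* For each $j$, start from $R_0=0\in\mathbb R^p$ and compute

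$$v_i=\sinh(R_{i-1}/U),\qquad m_i=\frac{v_i}{\mu\|v_i\|_2},\qquad R_i=R_{i-1}+e_j-\big[\ell^{(2)}(O_i,X_i'\check\beta)X_i'm_i\big]X_i.$$

Here $\sinh$ acts on each coordinate, and $m_i=0$ if $v_i=0$. Set $\bar m_j=N^{-1}\sum_im_i$.

*Step 3 (bias correction).* Set

$$\bar\beta_j=\check\beta_j-N^{-1}\sum_i\big[\ell^{(1)}(O_i,X_i'\check\beta)X_i'\bar m_j\big].$$

Step 3 is the one-step correction of Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014). Step 2 approximately inverts the population Hessian by the potential form of Blackwell approachability (Cesa-Bianchi and Lugosi, 2006, Chapter 7). Sequentially constructed corrections also appear in Deshpande et al. (2018). We use these steps only as tools.

Write $\delta_n=n^{-1}\log p$ and $r=(\nu+1)/(2\nu+3)$.

THEOREM 1. *Assume (1), (C1)–(C3), and $p\ge3$, and use the loss (2). There are constants $c_0,c_1>0$, depending only on $K$ and $\nu$, with the following properties.*

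*(a) Suppose $\delta_n\le c_0$. Take $\tau=\delta_n^{1/(2\nu+3)}$ and $\hat\beta_j=\bar\beta_jI(|\bar\beta_j|>c_1\delta_n^r)$. With probability at least $1-7/p$, we have $\|\bar\beta-\beta^\dagger\|_\infty\le c_1\delta_n^r$. On this event,*

$$\hat\beta_j=0\ \text{ whenever }\beta_j^\dagger=0,\qquad \|\hat\beta-\beta^\dagger\|_\infty\le2c_1\delta_n^r,$$

*and every coefficient with $|\beta_j^\dagger|>2c_1\delta_n^r$ is selected with the correct sign.*

*(b) Suppose $\beta^\dagger$ has at most $s\ge1$ nonzero components and $s\delta_n\le c_0$. Take $\tau=(s\delta_n)^{1/(2\nu+3)}$. With probability at least $1-7/p$, $\|\check\beta-\beta^\dagger\|_2\le c_1(s\delta_n)^r$.*

*The estimators require a number of arithmetic operations polynomial in $n$ and $p$.*

Part (a) is a weak oracle property for $\beta^\dagger$ whose only growth requirements are $p\to\infty$ and $n^{-1}\log p\to0$. It also covers the merging of ordinal levels, for which Xu et al. (2015) used a fused penalty. Merge adjacent levels $j$ and $k$ when $|\bar\beta_j-\bar\beta_k|\le2c_1\delta_n^r$. On the event in (a), this merges every equal pair and no pair differing by more than $4c_1\delta_n^r$.

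The fitted rule is also consistent in value. The derivative of $\exp(-\Lambda e^u)$ in $u$ is at most $1/e$ in absolute value, so the two arms' survival probabilities differ by at most $|x'\beta^\dagger|$. Where $\operatorname{sign}(x'\check\beta)$ is wrong, $|x'\beta^\dagger|\le|x'(\check\beta-\beta^\dagger)|$. On the event in (b), the rule therefore loses at most $y^*K^{1/3}c_1(s\delta_n)^r$ in mean survival restricted to any horizon $y^*$.

## 3. Optimality of the Rate

Our estimator discards all later events. The next theorem shows that using them cannot improve the worst-case rate. Let $\mathcal P_s$ contain the laws that satisfy (1) and (C1)–(C3), have at most $s$ nonzero interactions, and have $X$ uniform on $\{-1,1\}^p$, $\pi_t\equiv1/2$, and $C\equiv1$.

THEOREM 2. *There are an absolute constant $p_0$ and a constant $c_2>0$, depending only on $\nu$, such that the following hold for every estimator $\hat\beta$ when $p\ge p_0$, $2^p\ge4n^2$, and $\delta_n\le1$.*

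*(a) With suprema over the laws in $\mathcal P_2$ whose nonzero coefficients are all at least $c_2\delta_n^r$,*

$$\sup P\big(\|\hat\beta-\beta^\dagger\|_\infty\ge c_2\delta_n^r/2\big)\ge\tfrac13,\qquad \sup P\big(\operatorname{supp}\hat\beta\ne\operatorname{supp}\beta^\dagger\big)\ge\tfrac13.$$

*(b) If $2\le s\le\sqrt p$ and $\sqrt s\,(s\delta_n)^r\le1$, then*

$$\sup_{\mathcal P_s}P\big\{\|\hat\beta-\beta^\dagger\|_2\ge c_2(s\delta_n)^r/4\big\}\ge\tfrac13.$$

In these ranges, both error bounds and the selection threshold of Theorem 1 are sharp up to constants, including their logarithmic factors. The condition $2^p\ge4n^2$ ensures that two patients are unlikely to share a covariate profile. For $n=1000$, it holds with 22 binary covariates.

## 4. Binary Outcomes

Now consider Example 1 of Xu et al. (2015) with a binary outcome and a linear interaction term:

$$P(Y=1\mid T,X)=h\{l(X)+TX'\beta^\dagger\}.\tag{6}$$

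Let $J$ be a bounded open interval. The link $h:J\to(0,1)$ is known and twice continuously differentiable, with derivative $\dot h>0$. The main effect $l$ is any function with $l(x)\pm x'\beta^\dagger\in J$.

THEOREM 3. *Assume (6), (C1), (C2), and $p\ge3$.*

*(a) Suppose $\ddot h/\dot h$ is constant, so that $h(z)=a_0+a_1z$ or $h(z)=a_0+a_1e^{\gamma z}$. For a suitable loss and $\tau=1$, the conclusions of Theorem 1(a) hold with $r=1/2$ and constants depending on $K$, $h$, and $J$.*

*(b) Otherwise, there are $u_0,\alpha\in(0,1)$, depending only on $h$ and $J$, with the following property. Let $X$ be uniform on $\{-1,1\}^p$ and $\pi_t\equiv1/2$. For every test of $\beta^\dagger=u_0e_1$ against $\beta^\dagger=u_0e_1+\alpha e_2$, the two error probabilities, each maximized over $l$, sum to at least $1-n^22^{-p}$.*

These two families of links are known to be unaffected by omitted covariates (Gail, Wieand, and Piantadosi, 1984). The estimating equations behind (a) are also known (Tian et al., 2014; Liang et al., 2022, Remark 1). Part (b) shows that for every other link, no method has a weak oracle property for $\beta^\dagger$ uniformly over main effects once $n^22^{-p}\to0$. This includes the logistic link. It also includes the link obtained by recording only survival past a fixed time in model (1), so the timing of events is essential to Theorem 1.

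## 5. Conclusion and Discussion

Under (C1)–(C3), weighting early events transfers the weak oracle property from a surrogate coefficient to the true interactions of the Aalen–Cox model. Leaving the main effects unrestricted lowers the exponent of the rate from $1/2$ to $(\nu+1)/(2\nu+3)$. For binary logistic outcomes, the same freedom rules out uniformly consistent selection.

The results have limitations. The window and threshold depend on $K$ and $\nu$, the constants are conservative, and we have not studied finite-sample performance. Conclusions about long-term benefit rely on the hazard ratio in (1) being constant in time. The lower bounds concern coefficients and their support, and we do not claim that the value bound in Section 2.3 is optimal. Finally, our comparison is with the oracle property as described in Section 2 of Xu et al. (2015). We do not claim that (C1) and (C2) follow from the regularity conditions in their Web Appendix.

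## Appendix

We write $a\lesssim b$ or $a=O(b)$ when $|a|$ is at most a constant times $b$. The constants depend only on $K$ and $\nu$, or on $K$ and $A$ in Lemma 1.

### A.1. Proof of Proposition 1

Fix $x$ and let $u=x'\beta^\dagger$, so $|u|\le K^2$. In arm $t$, observed events have subdensity $e^{-tu}\lambda_0(y,x)G_t(y)$ on $[0,1]$, where

$$G_t(y)=\exp\Big(-\int_0^y\{e^{-tu}\lambda_0(z,x)+\lambda_C(z,t,x)\}\,dz\Big).$$

Therefore $E\{WI(T=t)\mid X=x\}=e^{-tu}(a+b_t)$, with

$$a=\int_0^1\kappa(z)\lambda_0(\tau z,x)\,dz,\qquad b_t=\int_0^1\kappa(z)\lambda_0(\tau z,x)\{G_t(\tau z)-1\}\,dz.$$

By (C3), $G_t(0)=1$ and $\|G_t\|_{(\nu+1)}\lesssim1$. Taylor expansion gives

$$\lambda_0(y,x)=P_0(y)+O(y^\nu),\qquad G_t(y)-1=yP_t(y)+O(y^{\nu+1}),$$

where the polynomials have bounded coefficients and degree less than $\nu$. They are zero if $\nu=0$. Thus $\lambda_0(G_t-1)$ is a linear combination of $y,\dots,y^{\lceil\nu\rceil}$ plus $O(y^{\nu+1})$. The kernel annihilates these monomials, so $b_t=O(\tau^{\nu+1})$.

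Differentiating (2) gives

$$\ell^{(1)}(O,v)=\frac{WTe^{Tv}}{\cosh v},\qquad \ell^{(2)}(O,v)=\frac W{\cosh^2v}.$$

Hence

$$E\{\ell^{(1)}(O,u)\mid X=x\}=\sum_{t=\pm1}\frac{t(a+b_t)}{\cosh u}=\frac{b_1-b_{-1}}{\cosh u},$$

which proves (3).

Take $V=2|W|$. It bounds the three derivatives, $V\lesssim1/\tau$, and the bounded subdensities give $E(V\mid X)\lesssim1$. If $\nu=0$, then $a\ge1/K$. If $\nu>0$, then $a=\lambda_0(0,x)+O(\tau^{\min(\nu,1)})$. In either case $a+b_t\ge1/(2K)$ when $\tau_0$ is small. Then $E(W\mid X)\ge1/K$, which completes (4). ∎

### A.2. Proof of Theorem 1

LEMMA 1. *Assume (C1), $p\ge3$, $\tau\le1$, and $\varepsilon\le1$, and let $\ell$ be any loss satisfying (4). Put $g(\beta)=E\{\ell^{(1)}(O,X'\beta)X\}$. Fix $\beta^\circ\in\Theta$ with at most $s\ge1$ nonzero components, and let $b=\|g(\beta^\circ)\|_2$. With probability at least $1-7/p$,*

$$\|\bar\beta-\beta^\circ\|_\infty\lesssim b+\varepsilon,\qquad \|\check\beta-\beta^\circ\|_2\lesssim b+\varepsilon\sqrt s.$$

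*Proof.* We use $N\tau\varepsilon^2=\log p$ and $E(V^2\mid X)\le A^2/\tau$ throughout. By (4) and (C1), the Hessian $H(\beta)=E\{\ell^{(2)}(O,X'\beta)XX'\}$ satisfies $H(\beta)\succeq\mu I$ on $\Theta$.

We first record a concentration bound. Let $\zeta_i$ be adapted, with $|\zeta_i|\le aU$ and $E_{i-1}\zeta_i^2\le a^2/\tau$, where $E_{i-1}$ conditions on the past. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $E\exp\{\pm\sum_i(\zeta_i-E_{i-1}\zeta_i)/(aU)\}\le p$. Markov's inequality yields

$$P\Big\{\Big|N^{-1}\sum_i(\zeta_i-E_{i-1}\zeta_i)\Big|>4a\varepsilon\Big\}\le2p^{-3}.\tag{7}$$

*The penalized fit.* Fix $j$. Let $f_\beta(O)=\{\ell^{(1)}(O,X'\beta)-\ell^{(1)}(O,0)\}X_j$ and

$$Z_j=\sup_{\beta\in\Theta}\Big|\sum_i\{f_\beta(O_i)-Ef_\beta\}\Big|.$$

As a function of $KV_iX_i'\beta$, the quantity $f_\beta(O_i)$ is 1-Lipschitz and vanishes at zero. Let $\xi_i$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that, for such functions $\varphi_i$ and convex increasing $F$,

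$$EF\Big(\tfrac12\sup_t\Big|\sum_i\xi_i\varphi_i(t_i)\Big|\Big)\le EF\Big(\sup_t\Big|\sum_i\xi_it_i\Big|\Big),$$

where $t$ ranges over any bounded set. Combining this with symmetrization and taking $\eta=\tau\varepsilon/(AK^3)$ gives

$$Ee^{\eta Z_j/4}\le E\exp\Big(\eta K^2\Big\|\sum_i\xi_iV_iX_i\Big\|_\infty\Big)\le2p\,e^{N\tau\varepsilon^2}=2p^2.$$

The second inequality holds because each $\eta K^2\xi_iV_iX_{ik}$ is centered, is bounded by one, and has variance at most $\tau\varepsilon^2$. Thus $P(Z_j/N>16AK^3\varepsilon)\le2p^{-2}$. Apply (7) with $a=AK$ to the coordinates of $\hat g(0)$ and take a union bound. With probability at least $1-3/p$,

$$\sup_{\beta\in\Theta}\|\hat g(\beta)-g(\beta)\|_\infty\le\lambda_n/2.$$

On this event, (5) shows that $d=\check\beta-\beta^\circ$ satisfies

$$\mu\|d\|_2^2\le\{g(\check\beta)-g(\beta^\circ)\}'d\le b\|d\|_2+\lambda_n\big(\tfrac12\|d\|_1+\|\beta^\circ\|_1-\|\check\beta\|_1\big)+\varepsilon^2.$$

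The expression in parentheses is at most $2K$. Splitting $d$ over the support of $\beta^\circ$ and its complement shows that it is also at most $\frac32\sqrt s\|d\|_2$. Hence

$$\|d\|_2^2\lesssim b^2+\min(\varepsilon,s\varepsilon^2).\tag{8}$$

*The correction directions.* Condition on the first part of the sample and write $H=H(\check\beta)$. For fixed $m$ with $\|m\|_2\le1/\mu$ and $k\in\{1,2\}$, the variable $\zeta=\ell^{(k)}(O,X'\check\beta)X'm$ satisfies

$$E\zeta^2\lesssim1/\tau,\qquad E|\zeta-[\zeta]|\le E\zeta^2/U\lesssim\varepsilon.\tag{9}$$

Fix $j$ and let $I_i=R_i-R_{i-1}$. Since $U\ge1$, (9) implies that, for every coordinate $k$,

$$|I_{ik}|\le(K+1)U,\qquad E_{i-1}I_{ik}^2\lesssim1/\tau,\qquad \|E_{i-1}I_i-(e_j-Hm_i)\|_\infty\lesssim\varepsilon.\tag{10}$$

The choice of $m_i$ and $H\succeq\mu I$ give $v_i'(e_j-Hm_i)\le\|v_i\|_2-\|v_i\|_2=0$.

Let $\Phi_i=\sum_k\cosh(R_{ik}/U)$, so that $\|v_i\|_1\le\Phi_{i-1}$. The inequality

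$$\cosh(a+z)\le\cosh a+z\sinh a+\tfrac12z^2e^{|z|}\cosh a$$

and (10) give, for a constant $c$,

$$E_{i-1}\Phi_i\le\Big(1+\frac{c\varepsilon}U+\frac c{\tau U^2}\Big)\Phi_{i-1}=(1+2c\tau\varepsilon^2)\Phi_{i-1}.$$

Since $\Phi_0=p$, we obtain $E\Phi_N\le p^{1+2c}$. By Markov's inequality, with probability at least $1-p^{-2}$,

$$\|R_N\|_\infty\lesssim U\log p=N\varepsilon.$$

Now apply (7) to each coordinate of $R_N=\sum_iI_i$ and use (10). After a union bound over $j$, with probability at least $1-3/p$,

$$\max_j\|e_j-H\bar m_j\|_\infty\lesssim\varepsilon.\tag{11}$$

By construction, $\|\bar m_j\|_2\le1/\mu$.

*The corrected estimator.* Condition on the first two parts. By (7) and (9), with probability at least $1-2p^{-2}$,

$$\bar\beta_j=\check\beta_j-\bar m_j'g(\check\beta)+O(\varepsilon)\quad\text{for all }j.$$

Taylor's theorem, Hölder's inequality, and (C1) give

$$\big|\bar m_j'\{g(\check\beta)-g(\beta^\circ)-Hd\}\big|\le\tfrac12E\{V|X'\bar m_j|(X'd)^2\}\lesssim\|d\|_2^2.$$

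Consequently,

$$|\bar\beta_j-\beta_j^\circ|\lesssim\|e_j-H\bar m_j\|_\infty\|d\|_1+b+\|d\|_2^2+\varepsilon\lesssim b+\varepsilon.$$

The last step uses (8), (11), $\|d\|_1\le2K$, and $b\le AK$. The failure probabilities sum to at most $7/p$. ∎

To prove Theorem 1, take $\beta^\circ=\beta^\dagger$. Proposition 1 and (C1) give $b\lesssim\tau^{\nu+1}$. For small $c_0$, both choices of $\tau$ satisfy $\tau\le\tau_0$ and $\varepsilon\le1$. In (a), $\tau^{\nu+1}$ and $\varepsilon$ are both of order $\delta_n^r$, and the claims about $\hat\beta$ follow from the sup-norm bound. In (b), $\tau^{\nu+1}$ and $\varepsilon\sqrt s$ are both of order $(s\delta_n)^r$.

It remains to bound the computation. Steps 2 and 3 take $O(Np^2)$ operations. In Step 1, $\hat g$ is Lipschitz on $\Theta$ with constant $L=AK^2p/\tau$. Run proximal gradient descent on $\Theta$ with step size $1/L$. A move of length $w$ lowers the penalized objective by at least $Lw^2/2$, even if the loss is nonconvex. By the optimality condition for that move, the left side of (5) at the new point is at most $4KLw$. The objective varies by $O(1/\tau)$ over $\Theta$. Thus a move with $4KLw\le\varepsilon^2$ occurs within $O\{p/(\tau^2\varepsilon^4)\}=O(pN^2)$ iterations. ∎

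### A.3. Proof of Theorem 2

We show that a change in the hazard ratio can be hidden, after a short time, by changing a mixture of two baselines. Put $u_0=\frac12\log2$.

LEMMA 2. *For each $u$ in a neighborhood of $u_0$ depending only on $\nu$, there are hazards $\lambda_{1,u},\lambda_{2,u}\ge1$ on $[0,1]$, with $\|\lambda_{i,u}\|_{(\nu)}\le4$, that have the following property. Let $T$ be a random sign and let $i$ be independent and uniform on $\{1,2\}$. Give $Y$ the hazard $\lambda_{i,u}(y)e^{-Tu}$, and let $Q_u$ be the law of $\{T,Y\wedge1,I(Y\le1)\}$. Then*

$$\mathrm{KL}(Q_u,Q_{u_0})\lesssim|u-u_0|^{1/r},$$

*with a constant depending only on $\nu$.*

*Proof.* Put $\rho=e^{2u}$ and $F(y,q)=1-(e^{-yq_1}+e^{-yq_2})/2$. Write the two cumulative baselines as $\Lambda_i(y)=e^uy\,q_i(y)$. The distribution functions in the two arms are then

$$F_+(y)=F\{y,q(y)\},\qquad F_-(y)=F\{\rho y,q(y)\}.$$

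At $u_0$, where $\rho=2$, take $q\equiv q^0=(1,2)$, and call these functions $F_\pm^0$.

The map

$$\Psi(y,\rho,q)=\left(\frac{F(y,q)}y,\ \frac{F(y,q)-F(\rho y,q)/\rho}{y^2}\right)$$

extends analytically across $y=0$. Its Jacobian determinant in $q$ at $(y,2,q^0)$ is $(e^{-4y}-e^{-5y})/(4y)$. This is positive on $[0,1]$, with value $1/4$ at zero. By the implicit function theorem and compactness, there is a smooth function $\chi(y,\rho,z)$, defined for $y\in[0,1]$ and $(\rho,z)$ in a closed rectangle around $(2,0)$, such that

$$\chi(y,2,0)=q^0,\qquad \Psi\{y,\rho,\chi(y,\rho,z)\}=\Psi(y,2,q^0)+(0,z).\tag{12}$$

Let $B$ be a large constant. For $0<\theta=|u-u_0|\le1/B$, put $\tau=(B\theta)^{1/(\nu+1)}\le1$. Fix a smooth function $\omega$ equal to zero on $[0,1/2]$ and one on $[1,\infty)$. Define

$$z(y)=\Big(\frac12-\frac1\rho\Big)\omega(y/\tau)\frac{F_-^0(y)}{y^2},\qquad q(y)=\chi\{y,\rho,z(y)\}.$$

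We check that this defines admissible hazards. The constants in this check do not depend on $B$. The function $F_-^0(y)/y$ is smooth and $z$ vanishes below $\tau/2$. So, for each fixed $k$,

$$|z^{(k)}|\lesssim\theta\tau^{-1-k},\qquad |\{yz(y)\}^{(k)}|\lesssim\theta\tau^{-k}.$$

Since $\theta\le\theta/\tau\le1/B$, the function $q$ is well defined for large $B$.

Write $\chi_i(y,\rho,z)=\chi_i(y,\rho,0)+zS_i(y,\rho,z)$ with $S_i$ smooth. Then

$$\Lambda_i(y)=e^uy\chi_i(y,\rho,0)+e^u\,yz(y)\,S_i\{y,\rho,z(y)\}.$$

The first term differs from $\sqrt2q_i^0y$ by $O(\theta)$, as do its derivatives of any fixed order. By the product and chain rules, the $k$th derivative of the second term is $O(\theta\tau^{-k})$. With $\lambda_{i,u}=d\Lambda_i/dy$, it follows that

$$\sup\big|(\lambda_{i,u}-\sqrt2q_i^0)^{(k)}\big|\lesssim\theta\tau^{-1-k}\qquad(0\le k\le\lceil\nu\rceil).$$

Treating increments shorter and longer than $\tau$ separately gives

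$$\|\lambda_{i,u}-\sqrt2q_i^0\|_{(\nu)}\lesssim\theta\tau^{-1-\nu}=1/B.$$

We can therefore fix $B$ so that $\lambda_{i,u}\ge1$ and $\|\lambda_{i,u}\|_{(\nu)}\le4$.

Finally, (12) gives $F_+=F_+^0$ and

$$F_-(y)=\rho\{F_-^0(y)/2-y^2z(y)\}=F_-^0(y)+(\rho/2-1)\{1-\omega(y/\tau)\}F_-^0(y).$$

Thus $Q_u$ and $Q_{u_0}$ agree in arm $1$. In arm $-1$ they agree after time $\tau$, including on the censored mass. On $[0,\tau]$ their densities differ by $O(\theta)$, because $F_-^0(y)\lesssim y$. The density of $F_-^0$ is at least $e^{-2}$ there. Bounding Kullback–Leibler divergence by chi-squared divergence gives $\mathrm{KL}(Q_u,Q_{u_0})\lesssim\theta^2\tau\lesssim\theta^{1/r}$. ∎

We now prove Theorem 2. Take $k=1$ for (a) and $k=s-1$ for (b). Form $k$ disjoint blocks in $\{2,\dots,p\}$, each of size $m=\lfloor(p-1)/k\rfloor\ge\sqrt p$, and consider sets with one element from each block. Greedy packing gives a family of

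$$M\ge\frac{m^k}{2^km^{k/2}}=(m/4)^{k/2}$$

such sets, any two of which differ in at least $k/2$ blocks. For large $p_0$, we have $M\ge16$ and $\log M\ge k(\log p)/8$.

For $S$ in this family, and for $S=\emptyset$, define

$$\beta_S=u_0e_1+\alpha\sum_{j\in S}e_j,\qquad \alpha=\frac{c_2(k\delta_n)^r}{\sqrt k},\qquad u_S(x)=x_1x'\beta_S.$$

The assumptions give $|u_S(x)-u_0|\le k\alpha\le c_2$. For small $c_2$, Lemma 2 applies at every $u_S(x)$ and (C2) holds. Each labeling $\iota:\{-1,1\}^p\to\{1,2\}$ then defines a law in $\mathcal P_{k+1}$ by

$$\beta^\dagger=\beta_S,\qquad \lambda_0(y,x)=\lambda_{\iota(x),u_S(x)}(y).$$

Following the mixing device of Robins and Ritov (1997), draw the labels $\iota(x)$ independently and uniformly. Let $\bar P_S$ be the resulting law of the whole sample. Let $P_S^n$ be the product law obtained when each patient instead receives a fresh label. These laws coincide on the event that the $X_i$ are distinct. Their total variation distance is therefore at most $n^22^{-p-1}\le1/8$.

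Under $P_S$, given $X=x$, the vector $(Tx_1,Y\wedge1,D)$ has law $Q_{u_S(x)}$. Lemma 2 and the fourth moment bound for sums of random signs give, since $1/r\le3$,

$$\mathrm{KL}(P_S^n,P_\emptyset^n)\lesssim nE\Big|\alpha\sum_{j\in S}X_j\Big|^{1/r}\lesssim n(\alpha\sqrt k)^{1/r}=c_2^{1/r}k\log p.$$

Choose $c_2$ so that the divergence is at most $(\log M)/4$. By Fano's inequality, every decoder of $S$ has average error at least

$$1-\frac{(\log M)/4+\log2}{\log M}\ge\frac12$$

under the laws $P_S^n$, and hence at least $3/8$ under the laws $\bar P_S$. Some fixed pair $(S,\iota)$ must then give error probability at least $3/8$.

The vectors $\beta_S$ in the family have distinct supports. They are separated by $\alpha$ in sup-norm and by at least $\alpha\sqrt k$ in Euclidean norm. Decoding by the estimated support, or by the nearest $\beta_S$, proves (a). Part (b) follows in the same way, since $k\ge s/2$. ∎

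### A.4. Proof of Theorem 3

(a) Here $O=(X,T,Y)$. For the affine and exponential links, respectively, use

$$\ell(O,v)=\frac12\Big\{v-\frac{TY}{2a_1\pi_T(X)}\Big\}^2,\qquad \ell(O,v)=\frac{Y-a_0}{a_1\pi_T(X)}\,\phi(2\gamma Tv).$$

In the first case, $E\{TY/\pi_T(X)\mid X\}=2a_1X'\beta^\dagger$. In the second, the weight $W=(Y-a_0)/\{a_1\pi_T(X)\}$ satisfies

$$E\{WI(T=t)\mid X\}=e^{\gamma l(X)+\gamma tX'\beta^\dagger},$$

and the score cancels as in Section A.1. Thus $g(\beta^\dagger)=0$ in both cases. Since $Y$ and $J$ are bounded, (4) holds with $\tau=1$. Lemma 1 with $b=0$ gives the result.

(b) Suppose that, for every $u\in(0,1)$, the curve $l\mapsto\{h(l+u),h(l-u)\}$ lies on a line, where $l\pm u\in J$. Then $\dot h(l+u)/\dot h(l-u)$ is constant in $l$. Differentiating its logarithm shows that $\ddot h/\dot h$ agrees at any two points of $J$ less than two apart. It is therefore constant, contrary to assumption.

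Hence there are $u_0\in(0,1)$ and $l_1,l_2,l_3$ for which the points $\{h(l_i+u_0),h(l_i-u_0)\}$ form a nondegenerate triangle. By continuity, for some $\alpha\in(0,1)$, its centroid stays inside the triangle formed at any $u$ with $|u-u_0|\le\alpha$. Let $w_i(u)$ be the barycentric coordinates of this fixed point.

Under either hypothesis, put $u(x)=x_1x'\beta^\dagger$. Draw $l(x)=l_i$ with probability $w_i\{u(x)\}$, independently over $x$. If each patient received a fresh draw, the success probabilities for $Tx_1=1$ and $Tx_1=-1$ would be the two coordinates of the centroid under both hypotheses. The two sample laws would then be identical. As in Section A.3, sharing draws within covariate profiles changes each law by at most $n^22^{-p-1}$ in total variation. The two averaged error probabilities therefore sum to at least $1-n^22^{-p}$, and so do their maxima over $l$. ∎

## References

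Aalen, O. O., Cook, R. J., and Røysland, K. (2015). Does Cox analysis of a randomized survival study yield a causal treatment effect? *Lifetime Data Analysis* **21**, 579–593.

Abbring, J. H. and van den Berg, G. J. (2005). Social experiments and instrumental variables with duration outcomes. Tinbergen Institute Discussion Paper.

Ben Arie, A. and Gorfine, M. (2025). FLEXI-Haz: Semiparametric deep survival inference beyond proportional hazards. arXiv:2512.10570.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.

Dabrowska, D. M. (1997). Smoothed Cox regression. *Annals of Statistics* **25**, 1510–1540.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *Proceedings of the 35th International Conference on Machine Learning.*

Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Transactions on Information Theory* **57**, 5467–5484.

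Feng, H., Ning, Y., and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. *Annals of Statistics* **50**, 2284–2305.

Gail, M. H., Wieand, S., and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* **71**, 431–444.

Gao, Z. and Hastie, T. (2021). Estimating heterogeneous treatment effects for general responses. arXiv:2103.04277.

Horowitz, J. L. (1999). Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. *Econometrica* **67**, 1001–1028.

Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *Annals of Statistics* **24**, 1572–1585.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* **15**, 2869–2909.

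Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Liang, M., Choi, Y.-G., Ning, Y., Smith, M. A., and Zhao, Y.-Q. (2022). Estimation and inference on high-dimensional individualized treatment rule in observational data using split-and-pooled de-correlated score. *Journal of Machine Learning Research* **23**. Numbering follows arXiv:2007.04445.

Mukherjee, D., Banerjee, M., and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *Annals of Statistics* **49**, 3324–3357.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* **16**, 285–319.

Shi, C., Song, R., and Lu, W. (2016). Robust learning for optimal treatment decision with NP-dimensionality. *Electronic Journal of Statistics* **10**, 2894–2921.

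Tian, L., Alizadeh, A. A., Gentles, A. J., and Tibshirani, R. (2014). A simple method for estimating interactions between a treatment and a large number of covariates. *Journal of the American Statistical Association* **109**, 1517–1532.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics* **42**, 1166–1202.

Vittinghoff, E. and Bauer, D. C. (2006). Case-only analysis of treatment–covariate interactions in clinical trials. *Biometrics* **62**, 769–776.

Xu, Y., Yu, M., Zhao, Y.-Q., Li, Q., Wang, S., and Shao, J. (2015). Regularized outcome weighted subgroup identification for differential treatment effects. *Biometrics* **71**, 645–653.

Yadlowsky, S., Pellegrini, F., Lionetto, F., Braune, S., and Tian, L. (2021). Estimation and validation of ratio-based conditional average treatment effects using observational data. *Journal of the American Statistical Association* **116**, 335–352.

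Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B* **76**, 217–242.

Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association* **107**, 1106–1118.
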